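\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title[Extension of uniformly smooth functions and norms]
{Extension of uniformly smooth functions and of uniformly smooth norms from subspaces, with an application to martingale transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when functions with H\"older continuous derivative extend from subspaces of a Banach space. In $L_p$, $1<p<\infty$, $p\neq 2$, all functions of class $C^{1,s-1}$ extend from all subspaces if and only if $s<\min\{p,2\}$. A space in which all $C^{1,1}$ functions extend is a weak Hilbert space. Thus Maurey's theorem on extension of quadratic forms fails for $C^{1,1}$ functions.

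In a space with modulus of smoothness of power type $s$, all equivalent norms of this power type extend from a given subspace if and only if the subspace is complemented. This yields a new characterisation of Hilbert spaces.

We prove a Kantorovich--Rubinstein formula for pairs of martingales. It identifies the extension constant of a subspace with the largest factor that martingale transport can save by leaving that subspace.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this article is to find out whether McShane's extension theorem for Lipschitz functions \cite{McShane} has a counterpart for uniformly smooth functions.

The question is suggested by the work of Ciosmak \cite{Ciosmak}. He characterised uniformly smooth functions by an inequality for one-step martingales. He also showed that, for costs satisfying his martingale triangle inequality, classes defined by such inequalities replace the Lipschitz functions in Kantorovich--Rubinstein duality. In classical transport, McShane's theorem expresses the fact that the optimal cost does not depend on the ambient space. Martingales, however, may profit from additional dimensions.

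We prove that uniformly smooth functions do extend from subspaces below a critical exponent, and that they fail to extend at this exponent. For convex functions and for norms we give a necessary and sufficient condition, which is the same for all exponents.

\subsection{General description of the problem}

All Banach spaces are real and all subspaces are closed. Throughout, $1<s\leq 2$ and $q=s/(s-1)$. For a function $f$ on a Banach space $X$, let $[f]_s$ be the least $M$ such that for each $x\in X$ there is $\gamma(x)\in X^*$ with
\begin{equation}\label{eqn:def}
\abs{f(y)-f(x)-\langle\gamma(x),y-x\rangle}\leq M\norm{y-x}^s\text{ for all }y\in X.
\end{equation}
In the terminology of \cite{Aze}, \cite{Ciosmak}, both $f$ and $-f$ are $\sigma$-uniformly smooth with $\sigma(t)=Mt^s$. We write $\Sm_s(X)$ for the set of $f$ with $[f]_s<\infty$. These are the functions whose derivative is H\"older continuous with exponent $s-1$.

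A norm is \emph{$s$-smooth} if its $s$-th power belongs to $\Sm_s(X)$. A space is \emph{$s$-smoothable} if it has an equivalent $s$-smooth norm. We say that $X$ has the \emph{$s$-extension property} if, for every subspace $Y\subset X$, every function in $\Sm_s(Y)$ is the restriction of a function in $\Sm_s(X)$.

Extension of $1$-jets is well understood. We refer to Wells \cite{Wells} and Le Gruyer \cite{LeGruyer} for Hilbert spaces, to \cite{AM}, \cite{JKZ} for superreflexive spaces, and to \cite{ALM}, \cite{Deck} for convex jets. In these results the derivative is prescribed in all directions of $X$. A function on $Y$ has derivatives only along $Y$, and the whole difficulty lies in the choice of the remaining ones. Extension from subspaces is known for $C^1$ functions, e.g. when $X^*$ is separable \cite{AFK}, \cite{JS}, but without control of the modulus of continuity of the derivative.

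\subsection{Extension of uniformly smooth functions}

In Theorem \ref{thm:ext} we prove that every function in $\Sm_s(Y)$ extends, provided that $X$ is $s$-smoothable and $Y$ is $p$-smoothable for some $p>s$. In particular a $p$-smoothable space has the $s$-extension property for all $s<p$. By Pisier's renorming theorem \cite{Pisier1}, every superreflexive space has the property for all $s$ close to one. The missing derivatives are constructed scale by scale, with the help of Ball's extension theorem \cite{Ball}.

\subsection{Critical exponent}

Maurey's theorem \cite{Maurey} implies that a bounded quadratic form on a subspace of a space of type $2$ extends to the whole space. The analogue of Maurey's theorem for Lipschitz maps is true in $2$-smoothable spaces, by the work of Ball \cite{Ball} and of Naor, Peres, Schramm and Sheffield \cite{NPSS}. One might thus expect $L_p$, $2<p<\infty$, to have the $2$-extension property.

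This is false. We show in Theorem \ref{thm:crit} that a space with the $2$-extension property is a weak Hilbert space, and that for $s<2$ the $s$-extension property forces type strictly greater than $s$. It follows that, for $1<p<\infty$ and $p\neq2$,
\begin{equation*}
L_p\text{ has the $s$-extension property if and only if }s<\min\{p,2\}.
\end{equation*}
For $s<2$ we obtain a complete answer in all UMD spaces and in all Banach lattices, see Corollary \ref{col:lp}.

The subspace that we construct is the graph of an operator, as in the work of Lindenstrauss and Tzafriri \cite{LT}. We compare edges and diagonals of discrete cubes, in the manner of Enflo \cite{Enflo}. The new ingredient is a way to accumulate errors. One large cube is mapped onto $K$ cubes of very different dimensions. On the subspace, the $K$ resulting terms matter at separate scales. In any extension, all of them matter on the edges of the large cube.

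\subsection{Convex functions and norms}

Convexity properties of norms can usually be preserved under extension from a subspace, see Fabian \cite{Fabian}. Zizler \cite{Zizler} showed, by a complementation argument, that G\^ateaux smoothness cannot always be preserved.

In Theorem \ref{thm:norm} we settle the case of moduli of power type. All equivalent $s$-smooth norms on a subspace $Y$ of an $s$-smoothable space extend to equivalent $s$-smooth norms if and only if $Y$ is complemented. For separable $Y$, a single norm detects complementation in all ambient spaces at once. Hence, for each fixed $s$, extension of $s$-smooth norms characterises Hilbert spaces, see Corollary \ref{col:hilbert}.

\subsection{Kantorovich--Rubinstein duality}

The supremum of $\int f\,d(\mu-\nu)$ over $[f]_s\leq1$ is, up to constants, Zolotarev's distance of order $s$ \cite{Zolotarev}. For $s=2$ and Euclidean $\R^n$, Bo\l botowski and Bouchitt\'e \cite{BB} expressed it as the least cost of two martingales that start from $\mu$ and $\nu$ and have the same terminal law. In Theorem \ref{thm:kr} we prove such a formula for finitely supported measures, for all $s\in(1,2]$ and in all Banach spaces.

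Our results on functions thereby become results on transport. For example, in $L_4$ and for $s<2$, confining both martingales to the linear span of the supports of $\mu$ and $\nu$ increases the optimal cost by at most a constant factor. For $s=2$ the factor is unbounded.

\subsection{Further research}

Two questions remain open. We do not know whether the $2$-extension property forces a space to be isomorphic to a Hilbert space, rather than only to be a weak Hilbert space. For $s<2$ and general Banach spaces, our necessary condition concerns Rademacher type, whereas our sufficient condition amounts to martingale type.

\subsection*{Outline of the article}

In Section \ref{s:whitney} we recall the facts that we need and derive Whitney's theorem from the martingale description of smoothness; see Proposition \ref{pro:whitney}.

In Section \ref{s:ext} we prove the extension theorem; see Theorem \ref{thm:ext}.

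In Section \ref{s:crit} we treat the critical exponent; see Theorem \ref{thm:crit} and Corollary \ref{col:lp}.

In Section \ref{s:norm} we treat convex functions and norms; see Theorem \ref{thm:norm} and Corollary \ref{col:hilbert}.

In Section \ref{s:kr} we prove the duality formula; see Theorem \ref{thm:kr} and Corollary \ref{col:transport}.

\section{Variant of Whitney's theorem}\label{s:whitney}

Let $H_\alpha(F)$ denote the H\"older constant of a map $F$ for the exponent $\alpha$. In (\ref{eqn:def}) necessarily $\gamma=Df$, and
\begin{equation}\label{eqn:holder}
[f]_s\leq H_{s-1}(Df)\leq 6[f]_s.
\end{equation}
The first inequality follows by integration. For the second, apply (\ref{eqn:def}) to the pairs $(x,y)$, $(x,y+h)$ and $(y,y+h)$ with $\norm{h}=\norm{x-y}$.

We use the following standard facts, see \cite[Chapters IV, V]{DGZ} and \cite{Pisier3}. A norm is $s$-smooth if and only if its modulus of smoothness has power type $s$. This holds if and only if the modulus of convexity of the dual norm has power type $q$, or, equivalently, if for some $\kappa>0$
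\begin{equation}\label{eqn:convex}
\Big\lVert\frac{\xi+\xi'}2\Big\rVert^q+\kappa\norm{\xi-\xi'}^q\leq\frac{\norm{\xi}^q+\norm{\xi'}^q}2
\end{equation}
for all $\xi,\xi'$ in the dual space. Such spaces are reflexive. A $p$-smooth norm is $s$-smooth for $s\leq p$. The norm of $L_p$, $1<p<\infty$, is $\min\{p,2\}$-smooth.

Let $\B_M$ be the set of functions $u\colon X\to\R$ such that
\begin{equation*}
u(x)\leq\E u(x+\xi)+M\E\norm{\xi}^s
\end{equation*}
for all $x\in X$ and all centred random vectors $\xi$ with finitely many values. This is the class of \cite[Theorem 5.3]{Ciosmak} for the cost $M\norm{x-y}^s$. It is convex, and stable under translations, under addition of constants and under pointwise suprema that are finite. The following lemma is a form of \cite[Theorem 7.3]{Ciosmak}.

\begin{lemma}\label{lem:mart}
We have $f,-f\in\B_M$ if and only if (\ref{eqn:def}) holds with some linear, possibly discontinuous, functionals $\gamma(x)$. If such $f$ is bounded on bounded sets, then $[f]_s\leq M$.
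\end{lemma}
\begin{proof}
Taking expectations in (\ref{eqn:def}) gives $f,-f\in\B_M$. Conversely, fix $x$ and put
\begin{equation*}
\varphi(v)=f(x+v)-f(x)+M\norm{v}^s,\qquad\psi(v)=\inf\{\E\varphi(\xi)\mid\E\xi=v\},
\end{equation*}
where $\xi$ takes finitely many values. As $f\in\B_M$, we have $\psi(0)=0$ and $\psi(v)\geq-\varphi(-v)$. So $\psi$ is a finite convex function, and the Hahn--Banach theorem gives a linear $\gamma\leq\psi\leq\varphi$. Let $\gamma'$ be obtained in the same way from $-f$. Then $\gamma+\gamma'\leq2M\norm{\cdot}^s$, whence $\gamma'=-\gamma$. This proves (\ref{eqn:def}). If $f$ is bounded on bounded sets, then so is $\gamma$.
\end{proof}

The next proposition is known, see \cite{AM}, \cite{JKZ}. We include a short proof, which rests on the insertion argument of Kry\v{s}tof \cite{Krystof}.

\begin{proposition}\label{pro:whitney}
Suppose that $S=[\norm{\cdot}^s]_s$ is finite. Let $A\subset X$ be non-empty and let $f\colon A\to\R$, $G\colon A\to X^*$ satisfy $H_{s-1}(G)\leq M$ and
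\begin{equation*}
\abs{f(y)-f(x)-\langle G(x),y-x\rangle}\leq M\norm{y-x}^s\text{ for all }x,y\in A.
\end{equation*}
Then there is $g\in\Sm_s(X)$ such that $[g]_s\leq4MS$, and $g=f$, $Dg=G$ on $A$.
\end{proposition}
\begin{proof}
Put $P_x(z)=f(x)+\langle G(x),z-x\rangle$. For $x,y\in A$ and $z\in X$,
\begin{align*}
P_x(z)-P_y(z)&\leq M\norm{x-y}^s+M\norm{x-y}^{s-1}\norm{z-y}\\
&\leq4M\big(\norm{z-x}^s+\norm{z-y}^s\big).
\end{align*}
Therefore
\begin{equation*}
a=\sup_{x\in A}\big(P_x-4M\norm{\cdot-x}^s\big)\leq\inf_{x\in A}\big(P_x+4M\norm{\cdot-x}^s\big)=b.
\end{equation*}
With $M'=4MS$ we have $a,-b\in\B_{M'}$. Let $g$ be the supremum of all $u\in\B_{M'}$ with $u\leq b$. Then $g\in\B_{M'}$ and $a\leq g\leq b$.

For centred $\xi$, the function $\E g(\cdot+\xi)-M'\E\norm{\xi}^s$ belongs to $\B_{M'}$. It lies below $b$, as $-b\in\B_{M'}$, and hence below $g$. Thus $-g\in\B_{M'}$. Finally, $\abs{g-P_x}\leq4M\norm{\cdot-x}^s$ for $x\in A$, and Lemma \ref{lem:mart} completes the proof.
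\end{proof}

\begin{remark}\label{rem:lift}
For a subspace $Y\subset X$, let $Q\colon X^*\to Y^*$ be the restriction map. A \emph{lift} of $F\colon A\to Y^*$ is a map $G\colon A\to X^*$ with $QG=F$. Suppose that $A$ is a metric space and that on every finite subset $F$ has a lift with $H_\alpha\leq C$. Then $F$ has such a lift on $A$. Indeed, adding elements of $\ker Q$, we may assume that the lifts agree at a base point. They are then pointwise bounded, and we take a pointwise weak$^*$ cluster point.
\end{remark}

\section{Extension of uniformly smooth functions}\label{s:ext}

Let $e_s(Y,X)$ be the infimum of all $C$ such that every $f\in\Sm_s(Y)$ has an extension $g\in\Sm_s(X)$ with $[g]_s\leq C[f]_s$. Modulo continuous affine functions, $\Sm_s(X)$ and $\Sm_s(Y)$ are Banach spaces. By the open mapping theorem, $e_s(Y,X)$ is finite if and only if every function in $\Sm_s(Y)$ extends.

\begin{theorem}\label{thm:ext}
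Let $1<s<p\leq2$. Let $X$ be $s$-smoothable and let $Y\subset X$ be a $p$-smoothable subspace. Then $e_s(Y,X)<\infty$.

In particular, a $p$-smoothable space $X$ has the $s$-extension property, and $e_s(Y,X)$ is then bounded independently of $Y$.
\end{theorem}

We shall use Ball's extension theorem \cite{Ball} in the following form. By \cite{NPSS}, a $p$-smoothable space has Markov type $p$, so it has Markov type $q$ in the metric $\norm{x-y}^{p/q}$. The extension theorem for general $q$ may be found in \cite{MN}; see also \cite{Naor}.

\begin{theorem}\label{thm:ball}
Let $Y$ be $p$-smoothable and let $W$ be a Banach space that satisfies (\ref{eqn:convex}). Every $(p/q)$-H\"older map from a subset of $Y$ to $W$ extends to $Y$. The H\"older constant increases by a factor that depends only on $p$, $q$, $\kappa$ and the Markov type $p$ constant of $Y$.
\end{theorem}

\begin{lemma}\label{lem:lift}
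Under the assumptions of Theorem \ref{thm:ext}, there is $C$ such that every $F\colon Y\to Y^*$ with $H_{s-1}(F)\leq1$ has a lift $G\colon Y\to X^*$ with $H_{s-1}(G)\leq C$.
\end{lemma}
\begin{proof}
We may assume that the norm of $X$ is $s$-smooth. Put $\alpha=s-1$ and $\tau=p/q$, so that $\alpha<\tau$. All subspaces of $X^*\oplus_qY^*$ satisfy (\ref{eqn:convex}) with one constant $\kappa$. Let $K\geq2$ be twice the corresponding factor in Theorem \ref{thm:ball}. Define $\epsilon\in(0,1)$ and $\Lambda\geq1$ by
\begin{equation*}
\epsilon^{\tau-\alpha}=\frac1{2K},\qquad\Lambda=8K\epsilon^{-\alpha}.
\end{equation*}
By Remark \ref{rem:lift} it suffices to lift $F$ on a finite set $A\subset Y$. Call a lift $\Phi\colon A\to X^*$ \emph{$\rho$-regular} if
\begin{equation*}
\norm{\Phi(x)-\Phi(y)}\leq\Lambda\rho^{\alpha-\tau}\max\{\norm{x-y},\rho\}^\tau\text{ for all }x,y\in A.
\end{equation*}
We claim that for each $\rho$-regular lift $\Phi$ there is an $\epsilon\rho$-regular lift $\Phi'$ such that $\norm{\Phi'-\Phi}\leq4K\Lambda\rho^\alpha$ on $A$.

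Let $A'$ be a maximal $\rho$-separated subset of $A$. The map $(\Lambda^{-1}\Phi,F)$ takes values in the subspace
\begin{equation*}
W=\{(\Lambda^{-1}\xi,Q\xi)\mid\xi\in X^*\}\subset X^*\oplus_qY^*.
\end{equation*}
On $A'$ its $\tau$-H\"older constant is at most $2\rho^{\alpha-\tau}$. By Theorem \ref{thm:ball} there is $\Psi\colon A\to X^*$, equal to $\Phi$ on $A'$, with
\begin{equation*}
H_\tau(\Psi)\leq K\Lambda\rho^{\alpha-\tau}\text{ and }H_\tau(Q\Psi)\leq K\rho^{\alpha-\tau}.
\end{equation*}
Each point of $A$ is within distance $\rho$ of $A'$. Hence, on $A$,
\begin{equation*}
\norm{\Psi-\Phi}\leq2K\Lambda\rho^\alpha\text{ and }\norm{Q\Psi-F}\leq2K\rho^\alpha.
\end{equation*}
Note that the second bound does not involve $\Lambda$. By the Hahn--Banach theorem, applied at each point, there is a lift $\Phi'$ of $F$ with $\norm{\Phi'-\Psi}\leq2K\rho^\alpha$. Then
\begin{align*}
\norm{\Phi'(x)-\Phi'(y)}&\leq K\Lambda\rho^{\alpha-\tau}\norm{x-y}^\tau+4K\rho^\alpha\\
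&=\tfrac12\Lambda(\epsilon\rho)^{\alpha-\tau}\big(\norm{x-y}^\tau+(\epsilon\rho)^\tau\big),
\end{align*}
which proves the claim.

Any lift $\Phi_0$ is $\rho_0$-regular for a sufficiently large $\rho_0\geq\operatorname{diam}A$. The claim yields $\rho_k$-regular lifts $\Phi_k$, where $\rho_k=\epsilon^k\rho_0$. They converge to a lift $G$, and $\norm{G-\Phi_k}\leq4K\Lambda\rho_k^\alpha/(1-\epsilon^\alpha)$. Given distinct $x,y\in A$, choose $k$ with $\epsilon\rho_k<\norm{x-y}\leq\rho_k$. Then
\begin{equation*}
\norm{G(x)-G(y)}\leq\Lambda\Big(1+\frac{8K}{1-\epsilon^\alpha}\Big)\epsilon^{-\alpha}\norm{x-y}^\alpha.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Let $f\in\Sm_s(Y)$. By (\ref{eqn:holder}) and Lemma \ref{lem:lift}, $Df$ has a lift $G$ with $H_{s-1}(G)\leq6C[f]_s$. For $x,y\in Y$ we have $\langle G(x),y-x\rangle=\langle Df(x),y-x\rangle$. Thus Proposition \ref{pro:whitney} applies with $A=Y$, for an equivalent $s$-smooth norm on $X$. If $X$ is $p$-smoothable, then all the constants involved are bounded in terms of $X$, $p$ and $s$.
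\end{proof}

\section{Critical exponent}\label{s:crit}

Let us recall some notions from \cite{MiP} and \cite[Chapters 10--12]{Pisier2}. For an operator $u\colon\ell_2^m\to X$ put $\ell(u)=(\E\norm{u\gamma}^2)^{1/2}$, where $\gamma$ is a standard Gaussian vector. Its approximation numbers are
\begin{equation*}
a_k(u)=\min\{\norm{u|_S}\mid S\subset\ell_2^m,\ \operatorname{codim}S<k\}.
\end{equation*}
The space $X$ has \emph{weak cotype $2$} if $\sqrt k\,a_k(u)\leq C\ell(u)$ for all $u$ and $k$. It has \emph{weak type $2$} if the analogous inequality holds for operators $X\to\ell_2^m$ and the norm in trace duality with $\ell$. A \emph{weak Hilbert space} is a space with both properties. Each of them, like type $p$, passes from a subspace of finite codimension to the whole space.

\begin{theorem}\label{thm:crit}
Let $X$ be a Banach space with the $s$-extension property.
\begin{enumerate}[i)]
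\item If $s<2$, then $X$ has type $p$ for some $p>s$.
\item If $s=2$, then $X$ is a weak Hilbert space.
\end{enumerate}
\end{theorem}

We may assume that $X$ is infinite-dimensional. Call a sequence $U_1,U_2,\dotsc$ of finite-dimensional subspaces \emph{basic} if
\begin{equation*}
\norm{u_1+\dots+u_k}\leq2\norm{u_1+\dots+u_l}\text{ for all }k\leq l\text{ and }u_i\in U_i.
\end{equation*}
The coordinate projections then have norms at most $4$. By Mazur's classical argument, a finite basic sequence may be continued by any finite-dimensional subspace of a suitable subspace of finite codimension.

\begin{lemma}\label{lem:uniform}
If $X$ has the $s$-extension property, then there are $C$ and a subspace $X'$ of finite codimension such that $e_s(Y,X)\leq C$ for all finite-dimensional $Y\subset X'$.
\end{lemma}
\begin{proof}
Otherwise there is a basic sequence $(Y_k)$ with $e_s(Y_k,X)\geq k$. Let $Y$ be its closed span. Composing functions on $Y_k$ with the coordinate projection, we get $k\leq4^se_s(Y,X)$ for all $k$. This is a contradiction.
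\end{proof}

\begin{definition}
Let $\eta>0$. Vectors $w_1,\dotsc,w_n\in X$ form an \emph{$\eta$-system} if there are $e_1,\dotsc,e_n$ in the unit ball of $X^*$ such that, for independent random signs $z_j$,
\begin{equation}\label{eqn:system}
\min_j\langle e_j,w_j\rangle\geq1,\qquad\sum_{i,j=1}^n\abs{\langle e_i,w_j\rangle}^s\leq2n,\qquad\E\Big\lVert\sum_{j=1}^nz_jw_j\Big\rVert\leq\eta n^{1/s}.
\end{equation}
\end{definition}

The expectation above is at least $\norm{w_1}\geq1$, so necessarily $n\geq\eta^{-s}$.

\begin{lemma}\label{lem:system}
Let $Z$ be an infinite-dimensional subspace of $X$. Suppose that $s<2$, or that $s=2$ and $Z$ does not have weak cotype $2$. Then $Z$ contains an $\eta$-system for every $\eta>0$.
\end{lemma}
\begin{proof}
Let $s<2$. Dvoretzky's theorem gives $w_1,\dotsc,w_n\in Z$ with $\norm{t}_2\leq\norm{\sum_jt_jw_j}\leq2\norm{t}_2$ for $t\in\R^n$. We take the biorthogonal functionals, and $n$ so large that $2\sqrt n\leq\eta n^{1/s}$.

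Let $s=2$. Choose $u\colon\ell_2^m\to Z$ with $\max_k\sqrt k\,a_k(u)>2\ell(u)/\eta$. Let $k$ attain the maximum and normalise $u$ so that $a_k(u)=1$. Put $n=\lceil k/2\rceil$. Then $a_n(u)\leq\sqrt2$, so $\norm{u|_S}\leq\sqrt2$ on a subspace $S$ of codimension less than $n$. As $2n-2<k$, we may choose successively orthonormal $t_1,\dotsc,t_n\in S$ with $\norm{ut_j}\geq1$.

Put $w_j=ut_j$ and let $e_j$ be a norming functional of $w_j$. For each $i$ we have $\sum_j\langle e_i,w_j\rangle^2\leq\norm{u|_S}^2\leq2$. Comparison of Rademacher and Gaussian averages gives
\begin{equation*}
\E\Big\lVert\sum_{j=1}^nz_jw_j\Big\rVert\leq\sqrt{\pi/2}\,\ell(u)\leq\sqrt{\pi/2}\,\frac{\eta\sqrt{2n}}2\leq\eta\sqrt n.\qedhere
\end{equation*}
\end{proof}

The following proposition is the main step.

\begin{proposition}\label{pro:cubes}
Suppose that every subspace of finite codimension in $X$ contains $\eta$-systems for all $\eta>0$ and $2$-isomorphic copies of $\ell_s^n$ for all $n$. Then, for every $K\in\mathbb{N}$, every subspace $X'$ of finite codimension contains a finite-dimensional subspace $Y$ with
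\begin{equation*}
e_s(Y,X)\geq c_sK^{1/q},
\end{equation*}
where $c_s>0$ depends only on $s$.
\end{proposition}
\begin{proof}
\emph{The subspace.} Put $l_1=1$. For $k=1,\dotsc,K$ in turn, put $\epsilon_k=l_k^{-1/s}$ and choose an $\frac{\epsilon_k}{2K}$-system in $X'$. Denote its length by $n_k$ and its span by $X_k$, and put $l_{k+1}=2n_k$. Thus
\begin{equation}\label{eqn:scales}
l_k\leq n_k=l_{k+1}/2.
\end{equation}
Define $T_k\colon X_k\to\R^{n_k}$ by $T_kx=(\langle e_i,x\rangle)_i$, using the functionals of the $k$-th system. Then $\norm{T_kx}_\infty\leq\norm{x}$. Put
\begin{equation*}
I=\prod_{k=1}^K\{1,\dotsc,n_k\},\qquad V=\ell_s(I)\oplus_s\ell_s^{n_1}\oplus_s\dots\oplus_s\ell_s^{n_K}.
\end{equation*}
We write elements of $V$ as $(v,h)=(v,h_1,\dotsc,h_K)$. Choose a linear map $J\colon V\to X'$ with $\frac12\norm{\cdot}_s\leq\norm{J\cdot}\leq\norm{\cdot}_s$. We make all these choices so that the sequence $X_1,\dotsc,X_K,J(V)$ is basic. Let $Y$ consist of the vectors
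\begin{equation*}
y=x_1+\dots+x_K+J(v,h),\text{ where }v\in\R^I,\ x_k\in X_k,\ h_k=\epsilon_kT_kx_k,
\end{equation*}
and define $R\colon Y\to V$ by $Ry=(v,h)$. We have $\norm{x_k}\leq4\norm{y}$ and $\norm{Ry}_s\leq8\norm{y}$.

\emph{The function.} Define a second norm $N$ on $V$ by
\begin{equation*}
N(v,h)^s=\norm{(v,h)}_s^s+\Big(\sum_{k=1}^Kl_k\norm{h_k}_{2s}^{2s}\Big)^{1/2}.
\end{equation*}
The last term is the $s$-th power of a weighted $\ell_{2s}$ norm of $h$. Therefore $N$ is $s$-smooth, with a constant that depends only on $s$. For $y\in Y$ we have
\begin{equation*}
l_k\norm{h_k}_{2s}^{2s}\leq l_k\norm{h_k}_\infty^s\norm{h_k}_s^s\leq\norm{x_k}^s\norm{h_k}_s^s,
\end{equation*}
whence $N(Ry)\leq16\norm{y}$.

Define $\pi_k\colon\{-1,1\}^I\to\{-1,1\}^{n_k}$ and functionals $G(v)\in V^*$ by
\begin{equation*}
\pi_k(v)_j=\prod_{i\in I,\ i_k=j}v_i,\qquad\langle G(v),(v',h)\rangle=\sum_{k=1}^K\langle\pi_k(v),h_k\rangle.
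\end{equation*}
Changing the sign of $v_i$ changes exactly one coordinate of $\pi_k(v)$, namely the one with index $i_k$.

Suppose that $v,v'\in\{-1,1\}^I$ differ in $m\geq1$ coordinates, so that $N(v-v',0)^{s-1}\geq m^{1/q}$. Then $\pi_k(v)-\pi_k(v')$ has at most $\min\{m,n_k\}$ non-zero entries, all equal to $\pm2$. By H\"older's inequality,
\begin{equation*}
\abs{\langle\pi_k(v)-\pi_k(v'),h_k\rangle}\leq2\min\Big\{\min\{m,n_k\}^{1/q}\norm{h_k}_s,\ m^{1/q+1/(2s)}\norm{h_k}_{2s}\Big\}.
\end{equation*}
Hence, in the norm dual to $N$,
\begin{equation*}
\norm{G(v)-G(v')}\leq2m^{1/q}\sum_{k=1}^K\min\Big\{\Big(\frac m{l_k}\Big)^{1/(2s)},\ 1,\ \Big(\frac{n_k}m\Big)^{1/q}\Big\}.
\end{equation*}
By (\ref{eqn:scales}), at most one $k$ satisfies $l_k\leq m\leq n_k$, and the other terms are dominated by two geometric series. So the sum is bounded in terms of $s$ alone.

We apply Proposition \ref{pro:whitney} in $(V,N)$ to the set $\{-1,1\}^I\times\{0\}$, with values $0$ and derivatives $G(v)$. Its remaining assumption holds, as each $G(v)$ vanishes on $\R^I\times\{0\}$. Composing the resulting function with $R$, we obtain $f\in\Sm_s(Y)$ with $[f]_s\leq C_s$, where $C_s$ depends only on $s$, and
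\begin{equation}\label{eqn:jet}
\langle Df(J(v,0)),y\rangle=\sum_{k=1}^K\epsilon_k\langle\pi_k(v),T_kx_k\rangle\text{ for }v\in\{-1,1\}^I,\ y\in Y.
\end{equation}

\emph{The lower bound.} Let $g\in\Sm_s(X)$ extend $f$ and put $L=H_{s-1}(Dg)$. In view of (\ref{eqn:holder}), it suffices to show that $L\geq K^{1/q}/4$. We may assume that $L\leq K$. For $v\in\{-1,1\}^I$ put
\begin{equation*}
\Gamma(v)=Dg(J(v,0)),\qquad J^*\Gamma(v)=(b_0(v),b_1(v),\dotsc,b_K(v)),
\end{equation*}
so that $b_k(v)\in\ell_q^{n_k}$ for $k\geq1$.

Fix $k\geq1$, write $n=n_k$ and let $w_1,\dotsc,w_n$ be the $k$-th system. Let $v$ be uniformly distributed. Then $z=\pi_k(v)$ is uniformly distributed as well. Put $x=\sum_jz_jw_j$. We apply (\ref{eqn:jet}) to the vector $x+J(0,\dotsc,\epsilon_kT_kx,\dotsc,0)\in Y$ and get
\begin{equation}\label{eqn:split}
\langle\Gamma(v),x\rangle+\epsilon_k\langle b_k(v),T_kx\rangle=\epsilon_k\langle z,T_kx\rangle.
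\end{equation}
By (\ref{eqn:system}), the expectation of the right-hand side is at least $\epsilon_kn$.

Fix $n$ elements of $I$ with distinct $k$-th coordinates, and let $v'$ arise from $v$ by changing these $n$ signs. Then $v'$ is uniformly distributed, $\pi_k(v')=-z$ and $\norm{\Gamma(v)-\Gamma(v')}\leq2Ln^{1/q}$. Therefore
\begin{equation*}
\E\langle\Gamma(v),x\rangle=\tfrac12\E\langle\Gamma(v)-\Gamma(v'),x\rangle\leq Ln^{1/q}\frac{\epsilon_k}{2K}n^{1/s}\leq\frac{\epsilon_kn}2.
\end{equation*}
Put $d_j=\E[z_jb_k(v)]$. By (\ref{eqn:split}), H\"older's inequality and (\ref{eqn:system}),
\begin{equation*}
\frac n2\leq\sum_{j=1}^n\langle d_j,T_kw_j\rangle\leq\Big(\sum_{j=1}^n\norm{d_j}_q^q\Big)^{1/q}(2n)^{1/s}.
\end{equation*}
Thus $\frac1n\sum_j\norm{d_j}_q^q\geq4^{-q}$.

For $i\in I$ let $v^i$ arise from $v$ by changing the sign of $v_i$. Then $2d_{i_k}=\E[z_{i_k}(b_k(v)-b_k(v^i))]$. Each value of $i_k$ occurs equally often in $I$, so
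\begin{equation*}
\frac1{\abs{I}}\sum_{i\in I}\E\norm{b_k(v)-b_k(v^i)}_q^q\geq2^{-q}.
\end{equation*}
This holds for every $k$. On the other hand, for all $v$ and $i$,
\begin{equation*}
\sum_{k=1}^K\norm{b_k(v)-b_k(v^i)}_q^q\leq\norm{\Gamma(v)-\Gamma(v^i)}^q\leq(2L)^q.
\end{equation*}
Hence $K2^{-q}\leq(2L)^q$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $X'$ and $C$ be given by Lemma \ref{lem:uniform}.

Suppose that $s<2$ and that $X$ has no type greater than $s$. The same is then true of its subspaces of finite codimension. By the Maurey--Pisier theorem \cite{MaP}, they contain $2$-isomorphic copies of all $\ell_s^n$. Lemma \ref{lem:system} and Proposition \ref{pro:cubes} contradict the choice of $X'$. This proves i).

Let $s=2$. The same argument, with Dvoretzky's theorem in place of the Maurey--Pisier theorem, shows that $X$ has weak cotype $2$. By a theorem of Milman and Pisier \cite{MiP}, see also \cite[Chapter 11]{Pisier2}, $X'$ has weak type $2$ provided that all operators $u\colon S\to\ell_2^n$ of norm one, with $S\subset X'$ and $n\in\mathbb{N}$, have extensions to $X'$ of uniformly bounded norm. By compactness it suffices to check this for finite-dimensional $S$.

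Choose $J\colon\ell_2^n\to X'$ with $\frac12\norm{\cdot}_2\leq\norm{J\cdot}\leq\norm{\cdot}_2$, so that the pair $S,J(\ell_2^n)$ is basic. The quadratic form $f(x+Jh)=\langle ux,h\rangle$ on $S+J(\ell_2^n)$ has $[f]_2\leq32$. So it has an extension $g$ whose derivative is Lipschitz with a constant $L$ that depends only on $C$. For a standard Gaussian vector $\gamma$ in $\R^n$ put
\begin{equation*}
\tilde ux=\E\big[\langle Dg(J\gamma),x\rangle\gamma\big],\quad x\in X.
\end{equation*}
If $x\in S$, then $\langle Dg(J\gamma),x\rangle=\langle ux,\gamma\rangle$, so $\tilde ux=ux$. By Gaussian integration by parts, $\tilde ux$ is the mean gradient of an $L\norm{x}$-Lipschitz function on $\ell_2^n$. Hence $\norm{\tilde u}\leq L$, which proves ii).
\end{proof}

\begin{corollary}\label{col:lp}
\begin{enumerate}[i)]
\item Let $1<p<\infty$, $p\neq2$. Each of the spaces $\ell_p$ and $L_p[0,1]$ has the $s$-extension property if and only if $s<\min\{p,2\}$.
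\item Let $s<2$. A UMD space or a Banach lattice has the $s$-extension property if and only if it has type $p$ for some $p>s$.
\item The space $\ell_2(X)$ has the $2$-extension property if and only if $X$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{corollary}
\begin{proof}
We combine Theorems \ref{thm:ext} and \ref{thm:crit} with known facts. For i), a weak Hilbert space has type $2-\epsilon$ and cotype $2+\epsilon$ for all $\epsilon\in(0,1)$, see \cite{Pisier2}. For ii), a UMD space or a Banach lattice of type $p$ is $r$-smoothable for all $1<r<p$, see \cite{Pisier3} and \cite[Section 1.f]{LT2}. For iii), if $\ell_2(X)$ is a weak Hilbert space, then $X$ is isomorphic to a Hilbert space, see \cite[Chapter 12]{Pisier2}. In a Hilbert space one extends a function by composing it with the orthogonal projection.
\end{proof}

\begin{remark}
Let $2<p<\infty$ and let $f\in\Sm_2(Y)$, $Y\subset L_p$, have no extension in $\Sm_2(L_p)$. By Proposition \ref{pro:whitney}, the Lipschitz map $Df\colon Y\to Y^*$ has no Lipschitz lift to $L_p^*$. By Maurey's theorem, every bounded linear map $Y\to Y^*$ has a bounded linear lift.
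\end{remark}

\section{Convex functions and norms}\label{s:norm}

\begin{theorem}\label{thm:norm}
Let $Y$ be an $s$-smoothable subspace of a Banach space $X$. The following conditions are equivalent:
\begin{enumerate}[i)]
\item $Y$ is complemented in $X$,
\item every convex function in $\Sm_s(Y)$ has a convex extension in $\Sm_s(X)$,
\item for every equivalent $s$-smooth norm $\abs{\cdot}$ on $Y$, the function $\abs{\cdot}^s$ has a convex extension in $\Sm_s(X)$.
\end{enumerate}
If $X$ is $s$-smoothable, they are also equivalent to:
\begin{enumerate}
\item[iv)] every equivalent $s$-smooth norm on $Y$ extends to an equivalent $s$-smooth norm on $X$.
\end{enumerate}
Moreover, if $Y$ is separable, then it suffices to verify iii) or iv) for one particular norm, which does not depend on $X$.
\end{theorem}

An equivalent norm on $Y$ always extends to an equivalent norm on $X$. We may thus assume that the norm of $Y$ is $s$-smooth. The first lemma is an interpolation result of the kind studied in \cite{ALM}.

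\begin{lemma}\label{lem:interp}
Let $\mathcal{F}=-\mathcal{F}$ be a non-empty bounded subset of $Y^*\times Y$. Suppose that for some $c>0$ and all $(\xi,a),(\xi',a')\in\mathcal{F}$
\begin{equation*}
\langle\xi,a\rangle=1\text{ and }\langle\xi',a\rangle\leq1-c\norm{\xi-\xi'}^q.
\end{equation*}
Then there is an equivalent $s$-smooth norm $\abs{\cdot}$ on $Y$ such that $\abs{a}=\abs{\xi}_*=1$ for all $(\xi,a)\in\mathcal{F}$.
\end{lemma}
\begin{proof}
Decreasing $c$, we may assume that $c\norm{\xi}^q\leq1/2$ on $\mathcal{F}$. For $\zeta\in Y^*$ put
\begin{equation*}
\Phi(\zeta)=\sup\big\{\langle\zeta,a\rangle+c\norm{\zeta-\xi}^q\mid(\xi,a)\in\mathcal{F}\big\}.
\end{equation*}
This function is even, convex, coercive and Lipschitz on bounded sets, and $\Phi(0)\leq1/2$. As $Y$ is reflexive, $B=\{\Phi\leq1\}$ is the dual unit ball of an equivalent norm $\abs{\cdot}$ on $Y$. If $(\xi,a)\in\mathcal{F}$, then $\xi\in B$ and $\langle\cdot,a\rangle\leq1$ on $B$. Hence $\abs{a}=\abs{\xi}_*=1$.

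For $\zeta,\zeta'\in B$, inequality (\ref{eqn:convex}) gives $\Phi(\frac{\zeta+\zeta'}2)\leq1-c\kappa\norm{\zeta-\zeta'}^q$. As $\Phi$ is Lipschitz on $2B$, there is $c'>0$, independent of $\zeta,\zeta'$, such that
\begin{equation*}
\big(1+c'\norm{\zeta-\zeta'}^q\big)\frac{\zeta+\zeta'}2\in B.
\end{equation*}
So the modulus of convexity of $\abs{\cdot}_*$ has power type $q$, and $\abs{\cdot}$ is $s$-smooth.
\end{proof}

We now place small copies of arbitrary finite sets on the dual sphere. We do so in such a way that, for every two points of a copy, the sphere is as flat as power type $q$ permits.

\begin{lemma}\label{lem:copies}
Let $Y$ be infinite-dimensional and let $A_1,A_2,\dotsc$ be finite subsets of $Y^*$. There is an equivalent $s$-smooth norm $\abs{\cdot}$ on $Y$ with the following property. If $X\supset Y$ and $\abs{\cdot}^s$ has a convex extension in $\Sm_s(X)$, then the inclusions $A_l\to Y^*$ have lifts to $X^*$ with uniformly bounded Lipschitz constants.
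\end{lemma}
\begin{proof}
A basic sequence in $Y$ provides $y_l\in Y$ and $\eta_l\in Y^*$ with $\norm{y_l}=1$, $\norm{\eta_l}\leq4$ and $\langle\eta_k,y_l\rangle=\delta_{kl}$.

Fix $l$ and write $A_l=\{\alpha_1,\dotsc,\alpha_m\}$. We may assume that $m\geq2$. Let $d$ be the least distance between distinct points of $A_l$. The functionals $\alpha_i'=\alpha_i-\langle\alpha_i,y_l\rangle\eta_l$ lie in the annihilator of $y_l$, which is infinite-dimensional. Choose in it linearly independent $\beta_1,\dotsc,\beta_m$ with $\norm{\beta_i-\alpha_i'}\leq d$. Then
\begin{equation}\label{eqn:seven}
\norm{\beta_i-\beta_j}\leq7\norm{\alpha_i-\alpha_j}.
\end{equation}
Since $\eta_l,\beta_1,\dotsc,\beta_m$ are linearly independent, there are $b_1,\dotsc,b_m\in Y$ with
\begin{equation*}
\langle\eta_l,b_i\rangle=0\text{ and }\langle\beta_j,b_i\rangle=\norm{\beta_i-\beta_j}^q\text{ for all }i,j.
\end{equation*}
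For $\delta>0$ put $\xi_i=\eta_l+\delta\beta_i$ and $a_i=y_l-\delta^{q-1}b_i$. Then
\begin{equation}\label{eqn:flat}
\langle\xi_j,a_i\rangle=1-\delta^q\norm{\beta_i-\beta_j}^q=1-\norm{\xi_i-\xi_j}^q.
\end{equation}
We take $\delta$, depending on $l$, so small that $\norm{\xi_i-\eta_l}\leq1/20$ and $\norm{a_i-y_l}\leq1/20$ for all $i$.

Let $\mathcal{F}$ consist of the pairs $\pm(\xi_i,a_i)$, for all $l$ and $i$. If $(\xi,a),(\xi',a')\in\mathcal{F}$ come from different values of $l$, or carry opposite signs, then $\langle\xi',a\rangle\leq1/2$ and $\norm{\xi-\xi'}\leq10$. Together with (\ref{eqn:flat}), this shows that Lemma \ref{lem:interp} applies with $c=10^{-q}/2$. Let $\abs{\cdot}$ be the resulting norm.

Suppose that $g\in\Sm_s(X)$ is convex and extends $\abs{\cdot}^s/s$. For $x,x',h\in X$,
\begin{equation*}
g(x')+\langle Dg(x'),x+h-x'\rangle\leq g(x+h)\leq g(x)+\langle Dg(x),h\rangle+[g]_s\norm{h}^s.
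\end{equation*}
Optimising over $h$, we find $L$, depending only on $s$ and $[g]_s$, such that
\begin{equation*}
\norm{Dg(x)-Dg(x')}^q\leq L^q\big(g(x)-g(x')-\langle Dg(x'),x-x'\rangle\big).
\end{equation*}
Fix $l$ again. As $\xi_i$ is the norming functional of $a_i$, we have $g(a_i)=1/s$ and $QDg(a_i)=\xi_i$. For $x=a_i$ and $x'=a_j$ the bracket above equals $1-\langle\xi_j,a_i\rangle$. By (\ref{eqn:flat}) and (\ref{eqn:seven}),
\begin{equation*}
\norm{Dg(a_i)-Dg(a_j)}\leq L\norm{\xi_i-\xi_j}\leq7L\delta\norm{\alpha_i-\alpha_j}.
\end{equation*}
Let $\tilde\eta,\rho_i\in X^*$ be norm-preserving extensions of $\eta_l$ and of $\alpha_i'-\beta_i$. Then
\begin{equation*}
\alpha_i\mapsto\delta^{-1}\big(Dg(a_i)-\tilde\eta\big)+\langle\alpha_i,y_l\rangle\tilde\eta+\rho_i
\end{equation*}
is a lift of the inclusion of $A_l$. Its Lipschitz constant is at most $7L+6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
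If $P$ is a bounded projection onto $Y$, then $f\circ P$ extends $f$, so i) implies ii). If moreover $\norm{\cdot}_0$ is an equivalent $s$-smooth norm on $X$, then $(\abs{Px}^s+\norm{x-Px}_0^s)^{1/s}$ extends $\abs{\cdot}$, so i) implies iv). Each of ii) and iv) implies iii).

Assume iii). We may suppose that $Y$ is infinite-dimensional. We claim that the identity of $Y^*$ has a Lipschitz lift $\Sigma\colon Y^*\to X^*$. Otherwise, by Remark \ref{rem:lift}, there are finite sets $A_l\subset Y^*$ on which the identity has no $l$-Lipschitz lift. This contradicts Lemma \ref{lem:copies}.

If $Y$ is separable, then so is $Y^*$, and we may instead apply Lemma \ref{lem:copies} to a fixed increasing sequence $(A_l)$ with dense union. Condition iii) for this one norm gives, by Remark \ref{rem:lift}, a Lipschitz lift on the union. It extends to $Y^*$ by continuity.

Subtracting $\Sigma(0)$, we may assume that $\Sigma(0)=0$. Then $\xi\mapsto\xi-\Sigma(Q\xi)$ is a Lipschitz retraction of $X^*$ onto $\ker Q=(X/Y)^*$. A theorem of Lindenstrauss \cite{Lind}, see also \cite[Chapter 7]{BL}, states that a subspace which is a dual space and a Lipschitz retract is complemented. Hence $Q$ has a bounded linear right inverse $U\colon Y^*\to X^*$. The restriction of $U^*$ to $X$ is a projection onto $Y^{**}=Y$.
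\end{proof}

\begin{corollary}\label{col:hilbert}
Fix $1<s\leq2$. A Banach space $X$ is isomorphic to a Hilbert space if and only if every equivalent $s$-smooth norm on every subspace of $X$ extends to an equivalent $s$-smooth norm on $X$.
\end{corollary}
\begin{proof}
Suppose that all such norms extend. Extension from the zero subspace shows that $X$ is $s$-smoothable. By Theorem \ref{thm:norm}, every subspace is complemented. By the Lindenstrauss--Tzafriri theorem \cite{LT}, $X$ is isomorphic to a Hilbert space. The converse follows from Theorem \ref{thm:norm} as well.
\end{proof}

\section{Kantorovich--Rubinstein duality}\label{s:kr}

In this section measures are finitely supported, and martingales are finite sequences on finite probability spaces. The \emph{cost} of a martingale $M=(M_0,\dotsc,M_n)$ is $\sum_k\E\norm{M_k-M_{k-1}}^s$. Let $\mu,\nu$ be probability measures on $X$ with the same barycentre. We define $\T_X(\mu,\nu)$ as the infimum of the total cost of two $X$-valued martingales that have initial laws $\mu$ and $\nu$ and a common terminal law.

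\begin{theorem}\label{thm:kr}
For every Banach space $X$ and all such $\mu,\nu$,
\begin{equation*}
\T_X(\mu,\nu)=\max\Big\{\int_Xf\,d(\mu-\nu)\mid[f]_s\leq1\Big\}.
\end{equation*}
\end{theorem}

We extend $\T=\T_X$ by homogeneity to pairs of non-negative measures with equal masses and equal first moments. Let $\mathcal{M}_0(X)$ be the space of differences of such pairs.

\begin{lemma}\label{lem:seminorm}
The number $\T(\mu,\nu)$ depends only on $\mu-\nu$ and defines a seminorm on $\mathcal{M}_0(X)$.
\end{lemma}
\begin{proof}
If $Z\sim\mu$ and $Z'\sim\nu$ are independent with mean $b$, then $Z+Z'-b$ is reached from each of them in one martingale step. So $\T$ is finite. It is symmetric and vanishes on the diagonal. Mixing martingales shows that
\begin{equation}\label{eqn:sub}
\T(\mu+\mu',\nu+\nu')\leq\T(\mu,\nu)+\T(\mu',\nu').
\end{equation}

Next, $\T$ satisfies the triangle inequality. Let $(M,N)$ be admissible for $(\mu,\lambda)$ and let $(M',N')$ be admissible for $(\lambda,\nu)$, all of length $n$. Realise $N$ and $M'$ so that they start at the same $Z\sim\lambda$ and are conditionally independent given $Z$. Then
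\begin{equation*}
(N_n+M'_k-Z)_{k=0}^n\text{ and }(M'_n+N_k-Z)_{k=0}^n
\end{equation*}
are martingales with the same terminal value. Their costs are those of $M'$ and of $N$, and their initial laws are the terminal laws of $M$ and of $N'$. Appending them to $M$ and to $N'$ gives a pair admissible for $(\mu,\nu)$, whose cost is the sum of the four costs.

It remains to prove that $t=\T(\mu+\lambda,\nu+\lambda)$ equals $\T(\mu,\nu)$ for every $\lambda\geq0$. By (\ref{eqn:sub}), $t\leq\T(\mu,\nu)$. We may assume that $\mu\neq0$. Adding one atom to a small multiple $c\lambda$, $c>0$, we find a measure $\rho\geq c\lambda$ with the mass and the first moment of $\mu$. For $\epsilon\in(0,1)$ and an integer $n\geq1/(c\epsilon)$ put
\begin{equation*}
\mu_j=(1-\epsilon)\Big(\frac{n-j}n\mu+\frac jn\nu\Big)+\epsilon\rho,\quad j=0,\dotsc,n.
\end{equation*}
For $j<n$ we have
\begin{equation*}
\mu_j-\frac{1-\epsilon}n(\mu+\lambda)=\mu_{j+1}-\frac{1-\epsilon}n(\nu+\lambda)\geq0.
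\end{equation*}
Thus $\T(\mu_j,\mu_{j+1})\leq t/n$, by (\ref{eqn:sub}). The triangle inequality and (\ref{eqn:sub}) give
\begin{equation*}
\T(\mu,\nu)\leq\epsilon\T(\mu,\rho)+t+\epsilon\T(\rho,\nu).
\end{equation*}
We let $\epsilon$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kr}]
If $[f]_s\leq1$, then (\ref{eqn:def}), applied to each step of both martingales, gives $\int f\,d(\mu-\nu)\leq\T(\mu,\nu)$.

Conversely, let $\Lambda$ be a linear functional on $\mathcal{M}_0(X)$ dominated by $\T$. Extend it linearly to all finitely supported signed measures and put $f(x)=\Lambda(\delta_x)$. One-step martingales show that $f,-f\in\B_1$. Let $\gamma(0)$ be given by Lemma \ref{lem:mart}. The function $f-f(0)-\gamma(0)$ still represents $\Lambda$ on $\mathcal{M}_0(X)$, and it is bounded on bounded sets. By the same lemma, its seminorm $[\cdot]_s$ is at most one. By Lemma \ref{lem:seminorm} and the Hahn--Banach theorem, we may choose $\Lambda$ with $\Lambda(\mu-\nu)=\T(\mu,\nu)$.
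\end{proof}

\begin{corollary}\label{col:transport}
For a subspace $Y\subset X$, the constant $e_s(Y,X)$ is the least $C\in[0,\infty]$ such that
\begin{equation*}
\T_Y(\mu,\nu)\leq C\,\T_X(\mu,\nu)
\end{equation*}
for all probability measures $\mu,\nu$ on $Y$ with the same barycentre.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:kr}, the inequality holds with $C=e_s(Y,X)$. Suppose that it holds with a finite $C$, and let $f\in\Sm_s(Y)$ satisfy $[f]_s\leq1$. Integration of $f$ is a functional on $\mathcal{M}_0(Y)$ dominated by $C\T_X$. Extend it to $\mathcal{M}_0(X)$ with the same bound. By the previous proof, the extension is represented by some $g$ with $[g]_s\leq C$. The function $f-g|_Y$ is continuous and annihilates $\mathcal{M}_0(Y)$, so it is affine. Adding to $g$ a continuous affine extension of it, we obtain the required extension of $f$.
\end{proof}

\end{document}
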